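\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{{\cal X}}
\newcommand{\Au}{{\cal A}(u)}
\newcommand{\Q}{{\cal Q}}
\newcommand{\F}{{\cal F}}
\newcommand{\Pb}{{\cal P}}
\newcommand{\pf}{\noindent{\bf Proof}: }

\begin{document}

\title{Strong Q-Markov Random Probability Measures\\ and Their Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine whether the $\Q$-Markov priors of Balan (2004) can
serve as priors for continuous distributions on $[0,1]^d$,
$d\geq2$. If the Markov property is strong and the prior has full
weak support, we prove that the random measure is almost surely
discrete outside one increasing curve. The curve cannot be omitted,
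and no independence or density assumption is made. Whatever its
support, a strong Markov prior can select a continuous distribution
only as a non-random function of its marginals. In contrast, priors
on smooth densities which are merely $\Q$-Markov are weakly dense
among all priors.
\end{abstract}

\section{Introduction}

A Bayesian nonparametric prior is expected to have a large support
and a tractable posterior distribution. The Dirichlet process of
Ferguson (1973) meets both requirements, but it selects only
discrete distributions (Blackwell, 1973). The same is true of the
neutral to the right processes of Doksum (1974) without a non-random
part. The reason is independence: the diffuse part of a completely
random measure is not random (Kingman, 1967).

Balan (2004) showed that conjugacy does not need independence. Using
the set-Markov property of Balan and Ivanoff (2002), she proved that
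a $\Q$-Markov prior has a Markov posterior, on sample spaces of any
dimension. The three examples which she computed are again discrete.
Since the Markov property is so much weaker than independence, one
may hope that her class also contains priors with large support on
continuous multivariate distributions. The purpose of this paper is
to settle this question for the cube $[0,1]^d$, $d\geq2$, indexed by
the rectangles $[0,z]$. The answer depends on whether the Markov
property is {\em strong}, that is, whether it also holds at stopping
sets. This is the case under a Feller condition.

Our main result (Theorem \ref{main}) says that a strong $\Q$-Markov
random probability measure with full weak support is almost surely
the sum of a discrete measure and a measure carried by one
increasing curve. In particular, it is singular. The exceptional
curve does occur (Proposition \ref{curve}).

If nothing is assumed about the support, there is still a
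quantitative obstruction. Let $P,P'$ be independent draws from a
strong $\Q$-Markov prior, with distribution functions $F,F'$ and
marginal distribution functions $F_i,F'_i$. Let $j(P)$ be the
$P$-mass of the set of points which have a coordinate equal to an
atom of the corresponding marginal. We prove that almost surely, for
all $x$,
\begin{equation}\label{sklar}
|F(x)-F'(x)|\leq\sum_{i=1}^d|F_i(x_i)-F'_i(x_i)|
+(d-1)\bigl(j(P)+j(P')\bigr).
\end{equation}
Without its last term, this is the familiar inequality for two
distributions with the same copula. Thus a strong Markov prior needs
atoms in the marginals in order to be uncertain about the dependence
given the marginals. It follows that, among the distributions with
given continuous marginals, its posterior is consistent in total
variation at no more than one. We also classify the strong Markov
priors which are almost surely continuous and whose restriction to
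each open set has a non-atomic law: they live on strictly monotone
one-parameter families (Theorem \ref{class}).

Some form of the strong property is necessary. The classical strong
Markov property along deterministic flows is already incompatible
with having both densities and full support (Theorem \ref{flows}).
On the other hand, every prior is a weak limit of $\Q$-Markov priors
on smooth densities (Theorem \ref{dense}).

To our knowledge, no discreteness theorem for general $\Q$-Markov
measures has been published. The closest one-parameter result is
that a Hunt process with continuous paths of bounded variation is
determined by its initial state (\c{C}inlar and Jacod, 1981). Our
processes may jump, and our argument relies on having two directions
in which a set can grow. We use one direction to make two
independent copies meet, at a moment when their difference is
visibly increasing in the other direction. Exchanging the futures of
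two copies when they meet is a classical device; see Karlin and
McGregor (1959), and Lowther (2009) for its relation to the strong
Markov property. Our examples use the folklore idea of coding the
whole path in the present state. We do not classify the discrete
Markov priors.

The plan of the paper is the following.

In Section 2 we define the strong $\Q$-Markov property and give two
sufficient conditions for it.

In Section 3 we prove an inequality for two independent copies and
deduce the discreteness theorem.

In Section 4 we apply the same inequality to continuous
distributions and to posterior consistency.

In Section 5 we examine what remains true under weaker Markov
properties. An appendix contains two results of real analysis.

\section{Strong Q-Markov random probability measures}

Throughout, $\X=[0,1]^d$ with $d\geq2$, ordered coordinatewise. Let
$\Au$ be the class of finite unions of rectangles $[0,z]$, including
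$\emptyset$. For $z=(z^1,\ldots,z^k)\in\X^k$ put
$L(z):=\cup_i[0,z^i]$. A set $B\in\Au$ is {\em proper} if it has
non-empty interior and $B\neq\X$.

Let ${\cal M}$ be the space of Borel probability measures on $\X$,
with the Prokhorov metric $\rho$. We write
$\|p-q\|:=\sup_A|p(A)-q(A)|$. A random probability measure $P$ is a
random element of ${\cal M}$, defined on a space $(\Omega,\F,\Pb)$.
Its law $\Pi$ is the prior, and the {\em support} of $\Pi$ refers to
$\rho$. We write $P_B$ for $P(B)$, and $\F_B$ for the $\sigma$-field
generated by the restriction $P|_B$. The first definition is that of
Balan (2004).

\begin{definition}
{\rm A {\em transition system} is a family $\Q=(Q_{B_1B_2})$ of
transition probabilities on $[0,1]$, indexed by the pairs
$B_1\subseteq B_2$ in $\Au$, such that
$Q_{B_1B_3}=Q_{B_1B_2}Q_{B_2B_3}$ for $B_1\subseteq B_2\subseteq B_3$.
We call $P$ {\em $\Q$-Markov} if
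$\Pb[P_{B_2}\in\Gamma|\F_{B_1}]=Q_{B_1B_2}(P_{B_1};\Gamma)$ a.s.\ for
all such pairs and all Borel sets $\Gamma$.}
\end{definition}

A random element $Z$ of $\X^k$ is a {\em stopping vector} if
$\{Z\leq z\}\in\F_{L(z)}$ for every $z\in\X^k$. Stopping sets and
strong Markov properties for set-indexed processes are studied in
Ivanoff and Merzbach (2000) and Balan (2001). We need only the
following elementary version.

\begin{definition}\label{strong}
{\rm A $\Q$-Markov random probability measure is {\em strong
$\Q$-Markov} if $Q_{L(z),L(z)\cup B}(v;\Gamma)$ is Borel in $(z,v)$,
and
\begin{equation}\label{smp}
\Pb[P_{\xi\cup B}\in\Gamma\,|\,Z,P|_\xi]
=Q_{\xi,\xi\cup B}(P_\xi;\Gamma)\quad\mbox{a.s.},\qquad \xi:=L(Z),
\end{equation}
for every stopping vector $Z$, every $B\in\Au$ and every Borel set
$\Gamma$.}
\end{definition}

\begin{proposition}\label{feller}
Let $P$ be $\Q$-Markov, with $\Q$ Borel as in Definition
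\ref{strong}, and let all the values $P_B$ lie in a set
$E\subseteq[0,1]$. Suppose that
$Q_{B_n,B_n\cup B}(v_n;\cdot)\to Q_{B_0,B_0\cup B}(v;\cdot)$ weakly
whenever $B\in\Au$, $B_n\downarrow B_0$ in $\Au$ and
$v_n\downarrow v$ in $E$. Then $P$ is strong $\Q$-Markov.
\end{proposition}

\pf Obtain $Z_n$ by rounding the coordinates of $Z$ up to multiples
of $2^{-n}$, and let $\xi_n:=L(Z_n)$. If $W$ is a bounded function
of $(Z,P|_\xi)$, then $WI_{\{Z_n=z\}}$ is $\F_{L(z)}$-measurable.
Hence, for continuous $\varphi$,
$${\cal E}[W\varphi(P_{\xi_n\cup B})]
={\cal E}[W\,(Q_{\xi_n,\xi_n\cup B}\varphi)(P_{\xi_n})].$$
Since $\xi_n\downarrow\xi$, (\ref{smp}) follows by bounded
convergence. $\Box$

\vspace{2mm}

{\bf Examples}: Proposition \ref{feller} covers the Dirichlet
process and the two empirical measures considered in Balan (2004).
Their transition probabilities are rescaled beta, binomial and
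P\'olya laws. These depend continuously on the state and on
$\alpha(B_2\setminus B_1)$ and $\alpha(B_2^c)$, where $\alpha$ is
the parameter measure. (If $\alpha(B_1^c)=0$, take
$Q_{B_1B_2}(v;\cdot)=\delta_v$.)

\vspace{2mm}

The next lemma provides examples of a different kind.

\begin{lemma}\label{decode}
Let $(G_u)_{u\in E}$ be a Borel family in ${\cal M}$, where
$E\subseteq{\bf R}$ is Borel, and let $P=G_U$ for a random variable
$U$. Let ${\cal N}$ be either $\{\emptyset\}$ or the class of sets
in $\Au$ with empty interior. Suppose that $G_u(B)=0$ for all $u$
when $B\in{\cal N}$, and that $u\mapsto G_u(B)$ is one-to-one for
every other $B\neq\X$ in $\Au$. Then $P$ is strong $\Q$-Markov for
some $\Q$.
\end{lemma}

\pf If $B_1\in{\cal N}\cup\{\X\}$, let $Q_{B_1B_2}(v;\cdot)$ be the
law of $P_{B_2}$. Otherwise let it be the unit mass at $G_u(B_2)$,
where $u$ solves $G_u(B_1)=v$; if there is no solution, use a fixed
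$u_0\in E$. This is a transition system. It is Borel because a
one-to-one Borel map has a Borel range and a Borel inverse.

On the event $\{\xi\notin{\cal N}\cup\{\X\}\}$, the pair $(Z,P_\xi)$
determines $U$, and (\ref{smp}) holds. On $\{\xi=\X\}$ it is
trivial. The event $\{\xi\in{\cal N}\}$ is either empty or a finite
union of events $\{Z\leq z\}$ with $L(z)\in{\cal N}$, and for these
$z$ the $\sigma$-field $\F_{L(z)}$ is trivial. So if this event has
positive probability, then $Z$ and $P|_\xi$ are a.s.\ constant, and
(\ref{smp}) holds again. $\Box$

\section{The atoms of a strong Q-Markov random probability measure}

In this section $P$ is strong $\Q$-Markov, $P'$ is an independent
copy of $P$, and $D:=P-P'$. The main theorem rests on two lemmas.
The first allows us to stop the two copies together.

\begin{lemma}\label{two}
Let $Z=Z(P,P')$ be a Borel function of the two copies which is a
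stopping vector for each copy when the value of the other is fixed.
Let $\xi=L(Z)$ and ${\cal G}=\sigma(Z,P|_\xi,P'|_\xi)$. On the event
$\{P_\xi=P'_\xi\}$, the variables $P_{\xi\cup B}$ and
$P'_{\xi\cup B}$ are conditionally i.i.d.\ given ${\cal G}$, for
every $B\in\Au$.
\end{lemma}

\pf Write $Q$ for $Q_{\xi,\xi\cup B}$. Let $W$ be bounded and
${\cal G}$-measurable, and let $\varphi,\psi$ be bounded Borel
functions. When $P'$ is fixed, $W\psi(P'_{\xi\cup B})$ is a function
of $(Z,P|_\xi)$. By (\ref{smp}) and Fubini's theorem,
$${\cal E}[W\varphi(P_{\xi\cup B})\psi(P'_{\xi\cup B})]
={\cal E}[W\,Q\varphi(P_\xi)\,\psi(P'_{\xi\cup B})].$$
Fixing $P$ instead, we see that the right-hand side equals
${\cal E}[W\,Q\varphi(P_\xi)\,Q\psi(P'_\xi)]$. $\Box$

\vspace{2mm}

A {\em double flow} is a family of sets
$$B_{st}:=B\cup[0,a(s)]\cup[0,b(t)],\qquad s,t\in[0,1],$$
where $B\in\Au$, the maps $a,b:[0,1]\to\X$ are affine and
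non-decreasing, $a(0),b(0)\in B$, and
$[0,a(1)]\cap[0,b(1)]\subseteq B$. The two swept regions
$C:=B_{10}\setminus B$ and $C':=B_{01}\setminus B$ are disjoint. The
double flow is {\em rational} if the corners of $B$ and the
endpoints of $a$ and $b$ have rational coordinates.

For $p\in{\cal M}$, let $J(p)$ be the sum of all the jumps of the
two functions $s\mapsto p(B_{s0})$ and $t\mapsto p(B_{0t})$. Write
$\langle v,w\rangle$ for the closed interval with endpoints $v,w$,
in either order. For a signed measure $D$, let $\omega(D)$ be the
length of
$$\langle D(B),\,D(B)+D(C)\rangle\ \cap\ \langle 0,\,-D(C')\rangle .$$
The next lemma says that these two intervals can overlap only to the
extent that there are jumps.

\begin{lemma}\label{overlap}
For every double flow, almost surely:

(a) $\omega(D)\leq J(P)+J(P')$;

(b) if $D(C)>0$ and $D(C')>0$, then $\omega(D)\leq J(P)$.
\end{lemma}

\pf We may assume that $a$ and $b$ are not constant, since otherwise
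$\omega=0$. The functions $f(s):=D(B_{s0})$ and
$g(t):=D(B_{0t}\setminus B)$ are right-continuous and of bounded
variation, $g(0)=0$, and
$$D(B_{st})=f(s)+g(t).$$
For any such function $f$, put
$$S_u(f):=\inf\{s:\sup_{r\leq s}f(r)\geq u\},\qquad\inf\emptyset:=1.$$
We say that $f$ {\em creeps over} $u$ if $u>f(0)$, $S_u(f)<1$ and
$f(S_u(f))=u$.

Fix $u\neq0$. Put $g_u:=-{\rm sgn}(u)g$, $S:=S_u(f)$ and
$T:=S_{|u|}(g_u)$. Let $M_u$ be the event that $f$ creeps over $u$
and $g_u$ creeps over $|u|$.

The event $\{S\leq s\}$ is determined by the restrictions of the two
copies to $B_{s0}$, and $\{T\leq t\}$ by their restrictions to
$B_{0t}$. Hence Lemma \ref{two} applies to the vector $Z$ which
consists of the corners of $B$, $a(S)$ and $b(T)$. Here
$\xi=B_{ST}$, and $S$, $T$ and $M_u$ are ${\cal G}$-measurable.

On $M_u$ we have $f(S)=u$ and $g(T)=-u$, so that $P_\xi=P'_\xi$. For
fixed $r$, on $M_u\cap\{S<r\}$ we have
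$$D(\xi\cup[0,a(r)])=f(r)-u,$$
and by Lemma \ref{two} this variable is conditionally symmetric
given ${\cal G}$. Let $r_n$ be the smallest multiple of $2^{-n}$
which exceeds $S$. Summing over the values of $r_n$, we obtain
\begin{equation}\label{symm}
\Pb(M_u,\ f(r_n)>u)=\Pb(M_u,\ f(r_n)<u).
\end{equation}

By Lemma \ref{creep}(b) (Appendix A) and Fubini's theorem, for
almost every $u$ the following holds a.s.\ on $M_u$: $f(r_n)>u$ for
all large $n$. For such $u$, the left-hand side of (\ref{symm})
tends to $\Pb(M_u)$ and the right-hand side tends to $0$. Thus
$\Pb(M_u)=0$ for almost every $u$. Using Fubini's theorem again, we
conclude that almost surely the set of $u$ for which $M_u$ occurs is
Lebesgue null.

Suppose that $D(C)>0$, that is, $f(1)>f(0)$. For almost every $u$ in
$\langle f(0),f(1)\rangle\cap\langle0,-g(1)\rangle$, one of the two
creeping conditions fails. By Lemma \ref{creep}(a), $\omega(D)$ is
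at most the sum of the positive jumps of $f$ and of
${\rm sgn}(g(1))g$. The positive jumps of $f$ and $g$ add up to at
most $J(P)$, and those of $-g$ add up to at most $J(P')$. This
proves (b), and also (a) when $D(C)>0$. If $D(C)<0$ we exchange the
two copies, and if $D(C)=0$ then $\omega(D)=0$. $\Box$

\vspace{2mm}

We can now prove the discreteness theorem. An {\em increasing curve}
is the range of a continuous non-decreasing map from an interval
into $\X$. On a totally ordered subset of $\X$, the map
$x\mapsto\sum_ix_i$ is an isometry for the $\ell^1$-distance. Hence,
by linear interpolation, a closed totally ordered set lies on an
increasing curve, and it is Lebesgue null.

\begin{theorem}\label{main}
Let $P$ be a strong $\Q$-Markov random probability measure on
$[0,1]^d$, $d\geq2$. Almost surely, if $P$ lies in the interior of
the support of its law, then the diffuse part of $P$ is carried by
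one increasing curve (which may depend on $P$).

In particular, if the prior has full support, then $P$ is almost
surely discrete outside one increasing curve, and is singular with
respect to Lebesgue measure.
\end{theorem}

\pf By Fubini's theorem, $\Pi$-almost every $p$ has the following
property: for $\Pi$-almost every $p'$, the pair $(p,p')$ satisfies
Lemma \ref{overlap}(b) for all rational double flows. Fix such a $p$
in the interior of the support. Suppose that the support of its
diffuse part contains two incomparable points $x,y$, say $x_k<y_k$
and $y_l<x_l$. We will obtain a contradiction.

{\em Step 1: a double flow with small jumps.} By a box we mean a
product of intervals of the form $(c,c']$ or $[0,c']$, with $c,c'$
positive and rational. Choose boxes $R,R'$ which are neighbourhoods
of $x,y$ in $\X$, so small that the $k$-th side of $R$ lies below
that of $R'$ and the $l$-th side of $R'$ lies below that of $R$.

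The measure $p|_R$ is not carried by a countable set. So one of its
marginals, say the $i$-th, has a non-zero diffuse part. Apply Lemma
\ref{diff} to the diffuse and discrete parts of this marginal. For
every small $m>0$, we can shorten the $i$-th side of $R$ to an
interval $(c,c']$ and obtain a box $C$ with $m<p(C)<3m$, such that
the atoms of the $i$-th marginal of $p|_C$ have total mass less than
$m/8$. With the same $m$, construct $C'\subseteq R'$ in the same
way.

Let $a(1),b(1)$ be the upper corners of $C,C'$. By the choice of $R$
and $R'$, the box $C$ does not meet $[0,b(1)]$ and $C'$ does not
meet $[0,a(1)]$. The set
$$B:=([0,a(1)]\setminus C)\cup([0,b(1)]\setminus C')$$
is a finite union of rectangles $[0,z]$ with non-empty interiors.
Let the $i$-th coordinate of $a(s)$ run from $c$ to $c'$, the others
being constant, and define $b(t)$ similarly. This is a rational
double flow with swept regions $C$ and $C'$, and $J(p)<m/4$.

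{\em Step 2: the choice of the second copy.} Let $B^0$ be the
interior of $B$ in $\X$, and let $O:=\X\setminus B_{11}$. These open
sets contain $0$ and $(1,\ldots,1)$, respectively. Put $\eta:=m/8$
and
$$V:=\{p':\ p'(B^0)>p(B)+m-\eta,\ \ p'(O)>1-p(B)-m-\eta\}.$$
The set $V$ is open in ${\cal M}$. We modify $p$ by contracting
$p|_B$ slightly towards $0$, moving mass $m$ from $C\cup C'$ to $0$,
and moving the remaining mass of $C\cup C'$ to $(1,\ldots,1)$. This
gives an element of $V$ at distance at most $7m$ from $p$. If $m$ is
small, this element belongs to the support, and so $\Pi(V)>0$.

{\em Step 3: the contradiction.} Let $p'\in V$ and $D=p-p'$. Then
$|D(B)+m|<\eta$ and $p'(C\cup C')<2\eta$, so that $D(C)$ and $D(C')$
exceed $m-2\eta>0$. Both intervals in the definition of $\omega(D)$
therefore contain $[-m+2\eta,-3\eta]$. Hence
$$\omega(D)\geq m-5\eta=3m/8>J(p)\qquad\mbox{for all }p'\in V,$$
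contrary to the choice of $p$.

Thus the support of the diffuse part of $p$ is totally ordered, and
the theorem follows. $\Box$

\vspace{2mm}

The conclusion cannot be improved to ``$P$ is discrete''.

\begin{proposition}\label{curve}
There is a strong $\Q$-Markov random probability measure with full
support whose diffuse part is almost surely non-zero.
\end{proposition}

\pf Let $\gamma$ be a probability measure on the diagonal of $\X$
which has a non-zero diffuse part and whose atoms are dense in the
diagonal. The closure $N$ of $\{\gamma(B):B\in\Au\}$ is nowhere
dense, since there is a gap between any two of these values.

We construct by induction measures $p_i$ and disjoint compact
nowhere dense sets $N_i$, such that $p_i(B)\in N_i$ for all
$B\neq\emptyset,\X$ in $\Au$. Fix a dense sequence in ${\cal M}$.
Within distance $1/i$ of its $i$-th term, choose a finitely
supported $q_i$ with atoms at $0$ and $(1,\ldots,1)$. The set
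$\Lambda_i:=\{q_i(B):B\neq\emptyset,\X\}$ is finite, and it is
translated when mass is moved from $(1,\ldots,1)$ to $0$. So we can
arrange that $\Lambda_i$ avoids the closed nowhere dense set
$\cup_{l<i}N_l$. For a sufficiently small
$\varepsilon_i\in(0,1/i)$, we can then take
$$p_i:=(1-\varepsilon_i)q_i+\varepsilon_i\gamma,\qquad
N_i:=(1-\varepsilon_i)\Lambda_i+\varepsilon_iN.$$
The sequence $(p_i)$ is dense in ${\cal M}$. Let $P=p_i$ with
probability $2^{-i}$, and apply Lemma \ref{decode} with
${\cal N}=\{\emptyset\}$. $\Box$

\section{Continuous distributions and posterior consistency}

We now drop all assumptions on the support. For $p\in{\cal M}$, let
$j(p)$ be the mass of the union of those hyperplanes $\{x_i=c\}$
which have positive $p$-measure. We call $p$ {\em continuous} if
$j(p)=0$, that is, if its marginals have no atoms. For each
$B\in\Au$, the map $p\mapsto p(B)$ is continuous at every continuous
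$p$.

The jumps along a double flow are the masses of disjoint sets, each
contained in finitely many hyperplanes $\{x_i=c\}$. Therefore
\begin{equation}\label{Jj}
J(p)\leq j(p).
\end{equation}

\begin{theorem}\label{ineq}
If $P$ is strong $\Q$-Markov and $P'$ is an independent copy, then
almost surely (\ref{sklar}) holds for all $x\in\X$.
\end{theorem}

\pf For rectangles $A=[0,a]$ and $A'=[0,b]$, consider the double
flow with $B=A\cap A'$, $a(s)=sa$ and $b(t)=tb$. With
$\delta:=D(A\cap A')$, the intervals which define $\omega(D)$ are
$\langle\delta,D(A)\rangle$ and $\langle0,\delta-D(A')\rangle$. They
cover $\langle0,\delta\rangle$, except for pieces of lengths at most
$|D(A)|$ and $|D(A')|$, respectively. By Lemma \ref{overlap}(a) and
(\ref{Jj}),
$$|D(A\cap A')|\leq|D(A)|+|D(A')|+j(P)+j(P')\quad\mbox{a.s.}$$
Apply this to $A=\{y:y_i\leq x_i\ \forall i<k\}$ and
$A'=\{y:y_k\leq x_k\}$, for $k=2,\ldots,d$. This gives (\ref{sklar})
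for all rational $x$, and then for all $x$ by right-continuity.
$\Box$

\begin{definition}
{\rm The {\em continuous support} ${\cal S}$ of $\Pi$ is the set of
continuous $G\in{\cal M}$ such that
$\Pi\{p:\rho(p,G)<\varepsilon,\ j(p)<\varepsilon\}>0$ for every
$\varepsilon>0$.}
\end{definition}

{\em Comments}: 1. Almost surely, if $P$ is continuous then
$P\in{\cal S}$. To see this, consider the support of the restriction
of $\Pi$ to $\{j=0\}$.

2. If $G$ is continuous, then $j(p)\leq\|p-G\|$. So ${\cal S}$
contains every continuous $G$ in the {\em total variation support}
of $\Pi$, which is the set of $G$ such that
$\Pi\{p:\|p-G\|<\varepsilon\}>0$ for all $\varepsilon>0$.

\vspace{2mm}

We say that $G$ and $G'$ are {\em stochastically ordered} if
$G(B)-G'(B)$ does not take both signs for $B\in\Au$. We write $G_i$
for the marginal distribution functions of $G$.

\begin{theorem}\label{order}
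Let $P$ be strong $\Q$-Markov, with continuous support ${\cal S}$.

(a) There is a non-random function $K(x;v)$, which is $1$-Lipschitz
in $v\in[0,1]^d$ for the $\ell^1$-distance, such that
$$G([0,x])=K(x;G_1(x_1),\ldots,G_d(x_d))\qquad
\forall G\in{\cal S},\ x\in\X.$$

(b) Let $G,G'\in{\cal S}$ and $B_1,B_2\in\Au$. If $G(B_1)>G'(B_1)$
and $G(B_2)<G'(B_2)$, then the measures $G$ and $G'$ coincide on
$B_1\setminus B_2$ or on $B_2\setminus B_1$.

(c) If $G,G'\in{\cal S}$ do not coincide on any non-empty open set,
then they are stochastically ordered.
\end{theorem}

\pf Let $G,G'\in{\cal S}$ and $D:=G-G'$. Any set of full
$\Pi\otimes\Pi$-measure contains pairs $(p_n,p'_n)\to(G,G')$ with
$j(p_n)+j(p'_n)\to0$. Hence $G$ and $G'$ satisfy (\ref{sklar})
without its last term, and
\begin{equation}\label{zero}
\omega(D)=0\quad\mbox{for every double flow.}
\end{equation}

(a) If ${\cal S}\neq\emptyset$, take
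$K(x;v):=\inf_{G\in{\cal S}}\{G([0,x])+\sum_i|v_i-G_i(x_i)|\}$.

(b) Let $B:=B_1\cap B_2$, and suppose that $D$ vanishes identically
on neither $B_1\setminus B$ nor $B_2\setminus B$. Then we can write
$B_1$ as a finite union of rectangles $A_1,A_2,\ldots$ with
$D(A_1\setminus B)\neq0$. Put $E_0:=B$ and $E_i:=E_{i-1}\cup A_i$.
Define $A'_l$ and $E'_l$ from $B_2$ in the same way.

Let $I$ be the convex hull of the numbers $D(E_i)$, and $I'$ that of
the numbers $D(B)-D(E'_l)$. Both intervals have positive length.
Moreover,
$$\max I\geq D(B_1)>0\geq\min I',\qquad
\max I'\geq D(B)-D(B_2)>D(B)\geq\min I.$$
So $I\cap I'$ has positive length. Consequently, for some $i$ and
$l$, so does
$$\langle D(E_{i-1}),D(E_i)\rangle\cap
\langle D(B)-D(E'_{l-1}),\,D(B)-D(E'_l)\rangle .$$
Consider the double flow which starts from $E_{i-1}\cup E'_{l-1}$
and adds the dilated rectangles $sA_i$ and $tA'_l$. Translating the
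last two intervals by $D(E'_{l-1})-D(B)$, we obtain the intervals
which define $\omega(D)$ for this flow. This contradicts
(\ref{zero}).

(c) Suppose that $D(B_1)>0>D(B_2)$. Since $G$ and $G'$ are
continuous, both sets have non-empty interior, and we can shrink
them slightly without changing the signs. So we may assume that
$[0,\eta]^d\subseteq B_i\subseteq[0,1-\eta]^d$ for $i=1,2$ and some
$\eta>0$. The measure $D$ does not vanish identically on the open
box $\{z\in(0,1)^d:z_1>1-\eta,\ z_2<\eta\}$. By inclusion-exclusion,
$D([0,z])\neq0$ for some $z$ in this box. Choose $i$ such that
$D(B_i)$ has the opposite sign. Both $[0,z]\setminus B_i$ and
$B_i\setminus[0,z]$ have non-empty interior, which contradicts (b).
$\Box$

\vspace{2mm}

Let $\alpha_n$ be the law of a sample $X_1,\ldots,X_n$ from $P$. We
say that the posterior is {\em consistent in total variation} at $G$
if $G^n\ll\alpha_n$ for all $n$ (so that the posterior is well
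defined under $G$) and, for every $\varepsilon>0$, the posterior
probability of $\{p:\|p-G\|<\varepsilon\}$ tends to $1$ in
probability under i.i.d.\ sampling from $G$.

\begin{corollary}\label{post}
Let $P$ be strong $\Q$-Markov, and let ${\cal K}$ be the set of
continuous distributions at which its posterior is consistent in
total variation. Distinct elements of ${\cal K}$ have different
$d$-tuples of marginals. Any two elements of ${\cal K}$ with real
analytic densities are stochastically ordered.
\end{corollary}

\pf A set of prior probability $0$ has posterior probability $0$
almost everywhere with respect to $\alpha_n$. Thus
${\cal K}\subseteq{\cal S}$ by Comment 2, and parts (a) and (c) of
Theorem \ref{order} apply. $\Box$

\vspace{2mm}

We end this section with a classification. Call $P$ {\em nowhere
degenerate} if the law of $P|_O$ has no atoms, for every non-empty
open set $O$.

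\begin{theorem}\label{class}
Let $P$ be almost surely continuous and nowhere degenerate. Then $P$
is strong $\Q$-Markov for some $\Q$ if and only if $P=G_U$ a.s.,
where $U$ takes values in a Borel set $E\subseteq{\bf R}$, and
$(G_u)_{u\in E}$ is a Borel family of continuous distributions such
that $u\mapsto G_u(B)$ is strictly increasing for every proper
$B\in\Au$.
\end{theorem}

\pf Sufficiency follows from Lemma \ref{decode}. Suppose that $P$ is
strong $\Q$-Markov. Almost surely, two independent copies belong to
${\cal S}$ and coincide on no non-empty open set, so they are
stochastically ordered. By passing to weak limits, we see that any
two elements of ${\cal S}$ are stochastically ordered.

The set ${\cal S}$ is Borel, since it consists of the continuous
elements of the support. The map $\phi(G):=\int_\X G([0,x])\,dx$ is
Borel, and it is one-to-one on ${\cal S}$. Put $U:=\phi(P)$,
$E:=\phi({\cal S})$ and $G_u:=\phi^{-1}(u)$. Then $P=G_U$ a.s., and
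$G_u(B)$ is non-decreasing in $u$ for every $B\in\Au$. The law of
$U$ has no atoms. After removing a null set from $E$, we may
therefore assume that $\Pb(u<U<u')>0$ for all $u<u'$ in $E$.

Suppose that $G_u(B)=G_{u'}(B)=v$ for a proper set $B$ and some
$u<u'$. Then the event $\{P_B=v\}$ has positive probability, and we
condition on it. Since $P$ is nowhere degenerate, neither $P|_B$ nor
$P|_{B^c}$ is a.s.\ constant on this event. So there are rectangles
$A,A'$ such that neither $P_{A\cap B}$ nor $P_{A'\cup B}$ is a.s.\
constant. These two variables are non-decreasing functions of $U$,
and hence have strictly positive covariance. But they are
independent by the Markov property at $B$, a contradiction. $\Box$

\section{Weaker Markov properties}

Call a $\Q$-Markov measure $P$, with $\Q$ Borel, {\em strong along
flows} if (\ref{smp}) holds in the following special case:
$\xi=B_0\cup[0,b(T)]$ and $B=[0,b(1)]$, where $B_0\in\Au$, the map
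$b$ is affine and non-decreasing, and $T\leq1$ is a stopping time of
the filtration $(\F_{B_0\cup[0,b(t)]})_t$. This follows from the
classical strong Markov property, in that filtration, of the
one-parameter processes $t\mapsto P_{B_0\cup[0,b(t)]}$. It is enough
for the statements which concern densities.

\begin{theorem}\label{flows}
Let $P$ be strong along flows.

(a) Almost surely, if $P$ lies in the interior of the support, then
$P$ is singular with respect to Lebesgue measure.

(b) The conclusions of Theorem \ref{order} hold with ${\cal S}$
replaced by the set of absolutely continuous distributions in the
total variation support.
\end{theorem}

\pf For a double flow, let $J^*(p)$ be the total mass of the
singular parts of the Stieltjes measures of $s\mapsto p(B_{s0})$ and
$t\mapsto p(B_{0t})$. We first show that Lemma \ref{overlap} holds
with $J^*$ in place of $J$. We keep the notation of its proof.

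Fix $s\in(0,1)$ and define $T$ using the random level $u=f(s)$. Let
$M'_s$ be the event that $f$ has a positive left derivative at $s$
and $g_u$ creeps over $|u|$. When either copy is fixed, $T$ is a
stopping time for the other along the flow $t\mapsto B_{st}$. On
$M'_s$, the two copies give the same mass to $B_{sT}$.

Repeat the proof of Lemma \ref{two}, using the strong property from
$B_{sT}$ to $B_{s1}$ and then the simple Markov property at
$B_{s1}$. We find that on $M'_s$, for $r>s$, the masses which the
two copies give to $B_{r1}\setminus B_{s1}$ are conditionally
i.i.d. Their difference is $f(r)-f(s)$, so
$$\Pb(M'_s,\ f(r)>f(s))=\Pb(M'_s,\ f(r)<f(s)).$$
For almost every $s$, the function $f$ is a.s.\ differentiable at
$s$. Letting $r\downarrow s$, we get $\Pb(M'_s)=0$ for such $s$.

Let $N$ be the random set of $s\in[0,1]$ at which either $M'_s$
occurs or $f$ has no finite positive two-sided derivative. Almost
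surely, $f'\leq0$ almost everywhere on $N$. So $(df)^+(N)$ is at
most the singular mass of $s\mapsto P(B_{s0})$. Let $\bar f$ be the
running supremum of $f$. The map $u\mapsto S_u(f)$ sends Lebesgue
measure on $(f(0),\bar f(1))$ to $d\bar f$, and $d\bar f\leq(df)^+$.
Hence the levels $u\in(f(0),f(1))$ with $S_u(f)\in N$ have measure
at most $(df)^+(N)$. For the other levels in this interval,
$f(S_u(f))=u$ and $M'_{S_u(f)}$ fails, so $g_u$ does not creep over
$|u|$. Applying Lemma \ref{creep}(a) to $\pm g$, we obtain both
parts of Lemma \ref{overlap} with $J^*$, as before.

(a) The support of a non-zero absolutely continuous measure is not
totally ordered. The proof of Theorem \ref{main} now applies with
$J^*$ in place of $J$, and with absolutely continuous and singular
parts in place of diffuse and discrete parts.

(b) The Lebesgue measure of $B_{st}$ is Lipschitz in $(s,t)$, so the
absolutely continuous part of $p$ contributes nothing to $J^*(p)$.
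Thus $J^*(p)\leq\|p-G\|$ when $G$ is absolutely continuous. This
gives (\ref{zero}) for any two distributions of the stated kind. The
computation in the proof of Theorem \ref{ineq} then gives
(\ref{sklar}) without its last term. Nothing else was used in the
proof of Theorem \ref{order}. $\Box$

\vspace{2mm}

Our last result shows that the simple $\Q$-Markov property imposes
none of these restrictions.

\begin{theorem}\label{dense}
Let $f_1,f_2,\ldots$ be strictly positive $C^\infty$ probability
densities on $\X$, let $(\pi_i)$ be a probability vector, and let
$\varepsilon_i>0$. There exist a random index $I$ with law $(\pi_i)$
and a $\Q$-Markov random probability measure with a strictly
positive $C^\infty$ density $f$, such that
$\sup|f-f_I|\leq\varepsilon_I$. Consequently:

(a) every prior on ${\cal M}$ is a weak limit of Markov priors
carried by such densities;

(b) one of these priors has full support, and its posterior is
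consistent in total variation at every strictly positive continuous
density.
\end{theorem}

\pf Let $h(x):=\sum_l(\frac12-x_l)$. We claim that $\int_Bh>0$ for
every proper $B$. A section of $B$ in direction $l$ which has length
$r$ contributes $r(1-r)/2\geq0$ to the integral of the $l$-th term.
If $\int_Bh=0$, then almost all sections have length $0$ or $1$. The
indicator of $B$ is then a.e.\ independent of each coordinate, hence
a.e.\ constant, and $B$ is not proper.

Let $K_i\subseteq[0,1]$ be a self-similar Cantor set of dimension
$i/(i+1)$, and let $\lambda_i$ be its normalized Hausdorff measure.
Given $I=i$, let $U$ have law $\lambda_i$. Let $P$ have the density
$$f:=f_I+c_IUh,$$
where $c_i>0$ and $c_i\sup|h|<\min(\varepsilon_i,\inf f_i)$.

For a proper set $B$ we have $P_B=T_I(U)$, where each $T_i$ is a
non-constant affine map. The measure $\lambda_i$ vanishes on sets of
dimension less than $i/(i+1)$. So $(I,U)$ belongs a.s.\ to
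$$\Theta_B:=\{(i,u):u\in K_i,\ T_i(u)\notin\cup_{l<i}T_l(K_l)\}.$$
On $\Theta_B$ the map $(i,u)\mapsto T_i(u)$ is one-to-one. The
complement of $\Theta_B$ in ${\bf N}\times[0,1]$ and the complement
of its image in $[0,1]$ are uncountable Borel sets. By the Borel
isomorphism theorem, this map extends to a Borel bijection
$\psi_B:{\bf N}\times[0,1]\to[0,1]$, and $P_B=\psi_B(I,U)$ a.s.

If $B_1\subseteq B_2$ are both proper, let $Q_{B_1B_2}(v;\cdot)$ be
the unit mass at $\psi_{B_2}(\psi_{B_1}^{-1}(v))$. Otherwise, either
$B_1$ is Lebesgue null or $B_2=\X$, and we let
$Q_{B_1B_2}(v;\cdot)$ be the law of $P_{B_2}$. These kernels satisfy
$Q_{B_1B_3}=Q_{B_1B_2}Q_{B_2B_3}$ at every $v$. If $B_1$ is proper,
then $P_{B_1}$ a.s.\ determines $P$; if $B_1$ is null, then
$\F_{B_1}$ is trivial. Therefore $P$ is $\Q$-Markov.

(a) Priors carried by finitely many smooth positive densities are
weakly dense, and the $\varepsilon_i$ are arbitrary.

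(b) Take $(f_i)$ uniformly dense in the strictly positive continuous
densities, $\pi_i=2^{-i}$ and $\varepsilon_i=1/i$. Then the prior
has full support, and each strictly positive continuous density is
in its Kullback--Leibler support. By Theorem 2 of Ghosal, Ghosh and
Ramamoorthi (1999), the posterior is consistent in total variation
on the Kullback--Leibler support, provided that there are sets of
densities whose complements have exponentially small prior
probability and whose $L^1$ $\delta$-entropy is $o(n)$ for each
$\delta>0$. The sets $\{f_i+c_iuh:i\leq n,\ u\in[0,1]\}$ have prior
probability at least $1-2^{-n}$ and entropy $O(\log n)$. $\Box$

\appendix

\section{Two results of real analysis}

We use the notation $S_u=S_u(f)$ and the notion of creeping from the
proof of Lemma \ref{overlap}.

\begin{lemma}\label{creep}
Let $f$ be right-continuous and of bounded variation on $[0,1]$.

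(a) The set of $u\in(f(0),f(1))$ over which $f$ does not creep has
Lebesgue measure at most the sum of the positive jumps of $f$.

(b) For almost every $u$ over which $f$ creeps, there is
$\varepsilon>0$ such that $f>u$ on $(S_u,S_u+\varepsilon)$.
\end{lemma}

\pf (a) For $u\in(f(0),f(1))$ we have $S_u>0$ and
$$f(S_u-)\leq u\leq\max\{f(S_u-),f(S_u)\}.$$
If $f(S_u)=u$, then $S_u<1$ and $f$ creeps over $u$. Otherwise,
either $u$ lies in the interval spanned by a positive jump, or $u$
is one of the countably many left limits at a jump.

(b) Let $\theta(s):=s+\sum_{r\leq s}|f(r)-f(r-)|$. Put
$\tilde f(\theta(s)):=f(s)$ and interpolate linearly across the
jumps. Then $\tilde f$ is continuous and of bounded variation. By
the theorem of Banach (1925), the integral over $u$ of the number of
solutions of $\tilde f=u$ equals the variation of $\tilde f$. So
this number is finite for almost every $u$. We also discard the
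countably many values of strict local extrema of $\tilde f$, and the
one-sided limits of $f$ at its jumps.

Suppose that $f$ creeps over one of the remaining levels $u$. Then
$\theta$ is continuous at $S_u$, and $\tilde f-u$ has a constant
non-zero sign on a small interval on each side of $\theta(S_u)$. On
the left this sign is negative, because $f<u$ before $S_u$. Since
$u$ is not the value of a strict local maximum, the sign on the
right is positive. $\Box$

\begin{lemma}\label{diff}
Let $\lambda_1,\lambda_2$ be mutually singular finite measures on an
interval, with $\lambda_1$ diffuse and non-zero. For every
sufficiently small $m>0$, there are rational interior points $c<c'$
such that $m<\lambda_1((c,c'])<2m$ and $\lambda_2((c,c'])<m/8$.
\end{lemma}

\pf By the differentiation theorem for measures, there is an
interior point $s$ in the support of $\lambda_1$ such that
$$\lambda_2([s-r,s+r])/\lambda_1([s-r,s+r])\to0\quad
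\mbox{as }r\downarrow0.$$
The denominator is positive, non-decreasing and continuous in $r$,
and it tends to $0$. For small $m$ it therefore equals $3m/2$ at
some $r(m)$, and $r(m)\to0$ as $m\to0$. Shrink the corresponding
interval slightly to one with rational endpoints. $\Box$

\begin{thebibliography}{99}

\bibitem{b01} R.M. Balan, A strong Markov property for set-indexed processes, Statist. Probab. Lett. 53 (2001) 219--226.

\bibitem{b04} R.M. Balan, Q-Markov random probability measures and their posterior distributions (2004), arXiv:math/0412349.

\bibitem{bi02} R.M. Balan and B.G. Ivanoff, A Markov property for set-indexed processes, J. Theoret. Probab. 15 (2002) 553--588.

\bibitem{ba25} S. Banach, Sur les lignes rectifiables et les surfaces dont l'aire est finie, Fund. Math. 7 (1925) 225--236.

\bibitem{bl73} D. Blackwell, Discreteness of Ferguson selections, Ann. Statist. 1 (1973) 356--358.

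\bibitem{cj81} E. \c{C}inlar and J. Jacod, Representation of semimartingale Markov processes in terms of Wiener processes and Poisson random measures, in: Seminar on Stochastic Processes 1981, Birkh\"auser, Boston, 159--242.

\bibitem{d74} K. Doksum, Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 (1974) 183--201.

\bibitem{f73} T.S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209--230.

\bibitem{ggr99} S. Ghosal, J.K. Ghosh and R.V. Ramamoorthi, Posterior consistency of Dirichlet mixtures in density estimation, Ann. Statist. 27 (1999) 143--158.

\bibitem{im00} B.G. Ivanoff and E. Merzbach, Set-Indexed Martingales (2000), Chapman and Hall, London.

\bibitem{km59} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959) 1141--1164.

\bibitem{k67} J.F.C. Kingman, Completely random measures, Pacific J. Math. 21 (1967) 59--78.

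\bibitem{l09} G. Lowther, Limits of one-dimensional diffusions, Ann. Probab. 37 (2009) 78--106.

\end{thebibliography}
\end{document}
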